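# Single-Source Uncapacitated Budgeted Minimum Cost Flow at Treewidth $w$: The Demand Exponent Lies between $w-1$ and $w$ under tw-SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the budgeted minimum cost flow problem BMCF(K), up to $K$ arcs may be upgraded to a lower cost. For uncapacitated networks with one source, Büsing, Kirchner, Koster and Thome gave a dynamic program with $D^{\Theta(w^2)}$ labels, where $D$ is the total demand and $w$ the treewidth. We study how far this exponent can be lowered in the same setting.

For every fixed $w\ge3$ and $\varepsilon>0$, we rule out running time $D^{w-1-\varepsilon}N^{O(1)}$, where $N$ is the input length, under the treewidth version of the Strong Exponential Time Hypothesis (tw-SETH). For instances with costs between $0$ and $2D$, this family of lower bounds is equivalent to tw-SETH. We also give a deterministic algorithm with running time $f(w)D^wN^{O(1)}$ for arbitrary integer costs without negative cycles. Under tw-SETH, its dependence on the demand is therefore optimal up to one factor of $D$.

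**Keywords:** Minimum cost flow, arc upgrading, treewidth, pseudo-polynomial algorithms, conditional lower bounds

## 1 Introduction

**Motivation** An operator serves customers from one depot and can afford to improve $K$ road sections. Every customer is then served along a shortest route, and the operator wants to minimize the demand-weighted travel time. This is the uncapacitated single-source BMCF(K) problem of Büsing et al. [2015].

They prove that the problem is strongly $\mathcal{NP}$-hard and solve it in pseudo-polynomial time on graphs of treewidth $w$. Their algorithm keeps about $D^{w^2+3w+2}$ labels per bag, where $D$ is the total demand. They note that it is polynomial for unit demands, and they ask for faster algorithms, for instance at bounded pathwidth.

It is not clear in advance what exponent one should hope for. Recording only the net flow at each bag vertex leaves about $D^w$ labels. However, flows add up where two branches of the decomposition meet, and combining two tables pair by pair takes $D^{2w}$ steps. We show that essentially all $D^w$ labels are needed, under a complexity hypothesis, and that the squaring can be avoided.

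**Related Work** Maya Duque et al. [2013] prove weak $\mathcal{NP}$-hardness on stars when upgrades have different prices. Their knapsack reduction does not apply to unit prices. Erickson et al. [1987] solve uncapacitated concave cost flow problems in time exponential in the number of sinks. We know of no published improvement of the exponent of Büsing et al., and of no lower bound on it that grows with $w$.

Lokshtanov et al. [2018] initiated tight conditional lower bounds for algorithms on tree decompositions. Abboud et al. [2022] proved such bounds for pseudo-polynomial Subset Sum algorithms. The closest analogue of our question concerns integer programs with a nonnegative matrix and right-hand sides at most $D$. For branch-width $k$, Cunningham and Geelen [2007] obtain the exponent $2k$, while the conditional lower bound of Fomin et al. [2023] is $(1-\varepsilon)k$. Multidimensional min-plus convolution, which is behind such factors of two, is studied by Grage et al. [2024].

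These lower bounds were stated under SETH for clauses of bounded size, which is contradicted by the recently announced subexponential algorithms for 3-SAT [OpenAI, 2026; Claude, 2026]. The Max-3-SAT hypothesis has also been refuted [Alman et al., 2026; Chan et al., 2026; Fischer, 2026]. We use neither hypothesis. We use tw-SETH [Iwata and Yoshida, 2015; see also Lampis, 2025], which follows from CNF-SETH, the hypothesis for clauses of unbounded size. To our knowledge both remain open; see Greilhuber et al. [2026].

Three known ideas enter our proofs. The cost of our basic gadget is a half-product in the sense of Badics and Boros [1998]. Lemma 6 is a variant of the integer cutting plane method of Basu and Oertel [2017]. Our way of indexing pairs of labels at joint nodes is inspired by the parametrization of monotone relations due to Minty [1962].

**Contribution** All results concern one source and no capacities. Let $N$ be the input length and let $\varepsilon>0$.

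1. Under tw-SETH, there is no $D^{w-1-\varepsilon}N^{O(1)}$ algorithm for any fixed treewidth $w\ge3$, even if all costs lie between $0$ and $2D$. For these instances the statement is equivalent to tw-SETH (Theorem 4).
2. Under tw-SETH, there is no $O(n^{w-1-\varepsilon})$ algorithm for unit demands on $n$ vertices and fixed treewidth $w\ge3$. Under CNF-SETH, there is no $D^{p-4-\varepsilon}N^{O(1)}$ algorithm for any fixed pathwidth $p\ge5$ (Corollary 5).
3. Unconditionally, the problem can be solved in deterministic time $f(w)D^wN^{O(1)}$ (Theorem 15).

We do not close the gap between $w-1$ and $w$. Corollary 5 shows that algorithmic progress inside this gap carries over to Max-SAT.

**Outline** Section 2 contains the definitions and the lower bounds. Section 3 provides two search procedures on integer grids. Section 4 uses them to build the dynamic program, and Section 5 states what remains open.

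## 2 Problem Definition and Complexity

We first fix the notation and then reduce satisfiability to arc upgrading.

### 2.1 Problem Definition

**Definition 1 (The BMCF(K) Problem).** *An instance consists of a digraph $G=(V,A)$, a source $s$, demands $d(v)\in\mathbb Z_{\ge0}$ with $d(s)=0$, a budget $K\le|A|$, and integer costs $\underline c(a)\le\bar c(a)$ such that no cycle has negative lower cost. For $U\subseteq A$, let $\operatorname{dist}_U(v)$ be the distance from $s$ to $v$ when the arcs in $U$ have their lower cost and all others their upper cost. The task is to minimize*

$$\sum_{v\in V}d(v)\operatorname{dist}_U(v)\qquad\text{subject to }|U|\le K .$$

Without capacities, this sum is the cost of a cheapest flow after upgrading $U$. We write $n=|V|$, $m=|A|$, $d(F)=\sum_{v\in F}d(v)$ and $D=d(V)\ge1$. The binary input length is $N$, and $c_{\max}\ge1$ bounds the absolute values of the costs. The letter $f$ denotes computable functions that may differ between occurrences. Running times refer to a random access machine.

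We may assume that there are no loops, that no arc enters $s$, and that every vertex is reachable from $s$. Since shortest path trees exist, it suffices to optimize over pairs $(B,U)$, where $B$ is a spanning arborescence rooted at $s$ that carries all flow and $U\subseteq B$.

Treewidth and pathwidth refer to the underlying undirected graph. We use rooted tree decompositions with nonempty bags $X_t$ and root bag $\{s\}$. Every inner node has one of three types:

- An *introduce node* has one child and adds one vertex to its bag.
- A *forget node* has one child and removes one vertex from its bag.
- A *joint node* has two children, and all three bags are equal.

Leaves may have arbitrary bags. Every arc is assigned to a leaf of its own whose bag contains both ends. Such a decomposition of optimal width $w$ can be found in time $f(w)N^{O(1)}$: take a nice tree decomposition [Bodlaender, 1996; Kloks, 1994] and insert one joint node and one leaf per arc.

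Let $A_t$ be the set of arcs assigned to leaves in the subtree of $t$. Let $F_t$ be the set of vertices that occur in this subtree but not in $X_t$. Every arc incident to $F_t$ lies in $A_t$.

The *primal graph* of a CNF formula joins two variables if they share a clause.

**Definition 2.** *CNF-SETH states that for no $\eta>0$ can satisfiability of CNF formulas with $\nu$ variables be decided in time $2^{(1-\eta)\nu}$ times a polynomial in the input length. The hypothesis tw-SETH makes the same statement with $\nu$ replaced by the width of a given tree decomposition of the primal graph.*

CNF-SETH implies tw-SETH, since one bag can hold all variables. Restricting tw-SETH to 3-CNF formulas gives an equivalent statement, since splitting long clauses increases the width by at most two.

### 2.2 Complexity

Suppose that the variables of a CNF formula are partitioned into *blocks*. The *block incidence graph* has a vertex for each block and each clause. A block is adjacent to every clause that contains one of its variables.

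**Theorem 3.** *Let $\varphi$ be a CNF formula with nonempty clauses and $\Lambda\ge1$ literal occurrences. Let its variables be partitioned into blocks of size at most $b$, with block incidence graph $H$. In time polynomial in $|\varphi|$ and $b$, one can construct a BMCF(K) instance and an integer $\Gamma$ such that:*

1. *the optimal value is $\Gamma$ plus the minimum number of clauses violated by an assignment;*
2. *$D\le10\Lambda2^b$, and all costs lie in $\{0,\dots,2D\}$;*
3. *$\operatorname{tw}(G)\le\max\{\operatorname{tw}(H),2\}+1$;*
4. *the pathwidth of $G$ is at most the number of blocks plus four.*

*Proof.* We store the assignment of a whole block in the distance of a single vertex. Each literal makes its own guess of this assignment, and a wrong guess incurs a quadratic penalty.

Discard blocks that occur in no clause, and pad the others to exactly $b$ variables. Give the variables of each block the weights $1,2,\dots,2^{b-1}$. Let $\mathcal C$ be the set of clauses and put

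$$T=2^b-1,\qquad Q=\sum_{i=0}^{b-1}4^i\le T^2,\qquad M=11\Lambda T .$$

Whenever we give only one cost for an arc, its upper and lower costs agree.

*Construction.* A *chain* is specified by a start vertex $v_0$, a multiplicity $\mu$, and an ordering of the variables of one block. Let $a_1,\dots,a_b$ be their weights in this order. Stage $j\in\{1,\dots,b\}$ has new vertices $o_j^0,o_j^1,v_j,z_j$ and the following arcs:

- for $\alpha\in\{0,1\}$, an *option arc* $(v_{j-1},o_j^\alpha)$ with upper cost $M$ and lower cost $2\alpha a_j$;
- arcs $(o_j^0,v_j)$, $(o_j^1,v_j)$ and $(o_j^1,z_j)$ of cost $0$;
- an arc $(s,z_j)$ of cost $4T+a_j$.

The vertex $z_j$ has demand $3\mu a_j$. The graph $G$ consists of $s$ and three kinds of parts.

- Each block has a *block chain* starting at $s$. Its multiplicity is the number of literal occurrences of variables of the block. Its end $v_b$ is the *hub* of the block.
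- Each literal occurrence has a *reader*. This is a chain of multiplicity $1$ that starts at the hub of the literal's block and has the literal's variable last. Its end $v_b$ has demand $3T$. Its *exit* is $o_b^0$ if the literal is positive and $o_b^1$ otherwise.
- Each clause $C$ has a vertex $z_C$ of demand $1$. It is entered by an arc of cost $2T+1$ from $s$, and by an arc of cost $0$ from the exit of each reader of $C$.

All other demands are zero, and $K$ is the total number of stages. We have $D=9\Lambda T+|\mathcal C|$, which gives property 2.

*Cost of regular solutions.* Call $U$ *regular* if it consists of exactly one option arc per stage. In a given chain, let $\alpha_j$ be the option chosen in stage $j$, and call $Z=\sum_j\alpha_ja_j$ the *value* of the chain. The start vertex has distance $2S$, where $S=0$ for a block chain and $S$ is the value of the block chain for a reader.

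The vertex $v_j$ and the chosen option vertex of stage $j$ have distance $2S+2\sum_{i\le j}\alpha_ia_i\le4T$. The other option vertex has distance at least $M>5T$. Hence $z_j$ has the same distance as $v_j$ if $\alpha_j=1$, and distance $4T+a_j$ otherwise. Since $2\sum_{i\le j}\alpha_i\alpha_ja_ia_j=Z^2+\sum_j\alpha_ja_j^2$, where the first sum runs over all pairs $i\le j$, we obtain

$$\sum_{j}a_j\operatorname{dist}_U(z_j)=2SZ+Z^2+4T(T-Z)+Q. \tag{1}$$

Distribute the cost of each block chain equally among its readers. By (1), a reader of value $Z$ whose block chain has value $S$ accounts for

$$3\big[S^2+4T(T-S)+Q\big]+3\big[2SZ+Z^2+4T(T-Z)+Q\big]+6T(S+Z).$$

The last term pays for the demand at the end of the reader. With $\Delta=S+Z-T$, the expression equals $3(\Delta^2+7T^2+2Q)$. Put $\Gamma=3\Lambda(7T^2+2Q)+2T|\mathcal C|$. The total cost is then $\Gamma+\sum_C\operatorname{ex}(C)$, where

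$$\operatorname{ex}(C)=\operatorname{dist}_U(z_C)-2T+3\sum_{\text{readers of }C}\Delta^2 .$$

An exit that is a chosen option vertex has distance $2T+2\Delta$.

Interpret the choices in the block chains as a truth assignment. Suppose first that all readers of $C$ have $\Delta=0$. By uniqueness of binary representations, each of them chooses the complement of every bit of its block. Its exit is therefore chosen exactly if its literal is true. So $\operatorname{ex}(C)$ is $0$ if $C$ is satisfied and $1$ otherwise.

Suppose next that the largest $|\Delta|$ among the readers of $C$ is $\delta\ge1$. Then $\operatorname{ex}(C)\ge3\delta^2-2\delta\ge1$.

Every assignment can be realized with all $\Delta=0$. Thus the best regular solution has the value stated in property 1, which is at most $\Gamma+|\mathcal C|\le30\Lambda T^2$.

*Other solutions.* If $|U|\le K$ and $U$ is not regular, then some stage has no upgraded option arc. The end of some reader then has distance at least $M$, and the cost is at least $3TM=33\Lambda T^2$. This proves property 1.

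*Widths.* To *eliminate* a vertex means to delete it and make its neighbours adjacent. In $G-s$, eliminate all vertices $z_j$ of the chains, and then all option vertices other than exits. In each block chain, eliminate $v_1,\dots,v_{b-1}$. In each reader, eliminate $v_b$, the exit, and $v_{b-1},\dots,v_1$, in this order.

Every vertex has at most two neighbours when it is eliminated, and the remaining graph is a subgraph of $H$. In a tree decomposition, each elimination can be undone by attaching a bag of size at most three. Adding $s$ to all bags gives property 3.

For property 4, put $s$ and all hubs into every bag. Treat the chains one after another. Keep the readers of each clause $C$ consecutive and add $z_C$ to their bags. Stage $j$ is covered by the three consecutive sets $\{v_{j-1},o_j^0,o_j^1\}$, $\{z_j,o_j^0,o_j^1\}$ and $\{v_j,o_j^0,o_j^1\}$. □

We now derive the lower bound and show that its hypothesis is also necessary.

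**Theorem 4.** *The following statements are equivalent.*

*(a) There are $w\ge3$ and $\varepsilon>0$ such that the optimal value of BMCF(K) instances of treewidth at most $w$ with costs in $\{0,\dots,2D\}$ can be computed in time $D^{w-1-\varepsilon}N^{O(1)}$. The polynomial may depend on $w$.*

*(b) tw-SETH is false.*

*Proof.* Assume (a), where we may take $\varepsilon<1$. Let a formula be given with a tree decomposition of width $\tau$. Put $k=w-1\ge2$ and $b=\lceil(\tau+1)/k\rceil$. Colour the variables greedily from the root with $kb$ colours so that no bag repeats a colour. Split the colours into $k$ groups of size $b$.

For each node $t$ and each variable $x$ in its bag, create a copy $x_t$. Write each clause on the copies at one node whose bag contains all its variables. For adjacent nodes $t,t'$ that both contain $x$, add two clauses expressing $x_t=x_{t'}$. This preserves satisfiability. Let block $(t,i)$ consist of the copies at $t$ whose colours lie in group $i$.

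To decompose the block incidence graph, give node $t$ the bag $\{(t,1),\dots,(t,k)\}$. Subdivide each tree edge $tt'$ by the bags

$$\{(t',1),\dots,(t',i)\}\cup\{(t,i),\dots,(t,k)\},\qquad i=1,\dots,k.$$

Every clause has at most $k$ neighbours, and they lie in a common bag. Attach to that bag a new bag consisting of the clause and its neighbours. The resulting width is at most $k$.

Theorem 3 gives an instance of treewidth at most $w$ in which $D$ is at most $2^{\tau/k}$ times a polynomial. By (a), satisfiability can be decided in time $2^{(1-\varepsilon/k)\tau}$ times a polynomial. This is (b).

Conversely, assume an algorithm with running time $O(2^{(1-\eta)\tau}L^c)$ on inputs of length $L$, where $0<\eta<1$. Fix $w$ and take a decomposition as in Section 2.1. We express by a formula that some solution has cost at most a given threshold.

Each vertex $v$ gets a *tag*, consisting of a distance $\pi_v\in\{0,\dots,2nD\}$ and a depth in $\{0,\dots,n\}$. Each node $t$ gets a *record* with three entries: the set of bag vertices entered by a selected arc of $A_t$, the number of upgrades in $A_t$, and the sum $\sum_{z\in F_t}d(z)\pi_z$. A tag has $\log_2D+O(\log N)$ bits, and a record has $2\log_2D+O(\log N)$ bits. The constraints are as follows.

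- A leaf's record says whether its arc, if any, is unused, used, or used and upgraded. Along a used arc, the distance increases by the arc's cost and the depth increases by one.
- An introduce node copies its child's record.
- A joint node requires the two sets to be disjoint, unites them, and adds the numbers.
- A node forgetting $z$ requires $z$ to be in the set, removes it, and adds $d(z)\pi_z$ to the sum.
- The root requires $\pi_s=0$, at most $K$ upgrades, and a sum not above the threshold.

Every vertex other than $s$ receives exactly one entering arc, and the depths exclude cycles. So the constraints are satisfiable exactly if the required solution exists.

Each constraint involves at most three records and two tags. Writing one clause per forbidden assignment gives a formula of length $D^8N^{O(1)}$. To decompose its primal graph, place at node $t$ the records of $t$ and its children, together with the tags of the at most $w+1$ vertices in their bags. The width is at most $(w+7)\log_2D+O(\log N)$.

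Binary search now finds the optimal value in time $D^{(1-\eta)(w+7)+8c}N^{O(1)}$. For sufficiently large $w$ the exponent is at most $w-2$, which gives (a). □

**Corollary 5.** *Let $w\ge3$, $p\ge5$ and $\varepsilon>0$ be fixed.*

1. *Under tw-SETH, BMCF(K) with demands in $\{0,1\}$ and treewidth at most $w$ cannot be solved in time $O(n^{w-1-\varepsilon})$, even with costs in $\{0,\dots,2n\}$.*
2. *Under CNF-SETH, BMCF(K) with pathwidth at most $p$ cannot be solved in time $D^{p-4-\varepsilon}N^{O(1)}$.*
3. *If BMCF(K) with treewidth at most $w$ can be solved in time $D^\beta N^{O(1)}$, where $\beta\ge0$, then Max-$(w-1)$-SAT on $\nu$ variables can be solved in time $2^{\beta\nu/w}$ times a polynomial.*

*Proof.* For part 1, take the instances from the proof of Theorem 4. Replace each demand $d(v)$ by $d(v)$ new unit-demand vertices, attached to $v$ by arcs of cost zero. The treewidth bound is preserved, and the number of vertices grows by $D$.

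For part 2, apply Theorem 3 with $p-4$ blocks of size at most $\lceil\nu/(p-4)\rceil$.

For part 3, apply it with $w$ blocks of size at most $\lceil\nu/w\rceil$. Each clause has at most $w-1$ neighbours in $H$. One bag containing all blocks and one further bag per clause show that $\operatorname{tw}(H)\le w-1$. □

## 3 Searching on Integer Grids

The tables of our dynamic program are indexed by integer points. We therefore need a cutting plane method that queries no other points. We use the fact that integer linear programs in $j$ variables can be solved in time $f(j)$ times a polynomial whose degree does not depend on $j$ [Lenstra, 1983; Kannan, 1987]. All polynomials from here on have absolutely bounded degree.

**Lemma 6.** *Let $\mathcal Q\subseteq[0,D]^j$ be a polytope given by rational inequalities, and let $g:\mathcal Q\cap\mathbb Z^j\to\mathbb Q^j$ be given by an oracle. One can list at most $f(j)\log(D+2)$ points of $\mathcal Q\cap\mathbb Z^j$, querying $g$ only at these points, such that every $x\in\mathcal Q\cap\mathbb Z^j$ satisfies*

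$$g(q)\cdot(x-q)\le0$$

*for some listed point $q$. The time needed is $f(j)$ times a polynomial in the encoding lengths of $D$, $\mathcal Q$ and the answers.*

*Proof.* Put $\kappa=j+1$ and treat the residue classes of $\mathbb Z^j$ modulo $\kappa$ separately. Let $S$ be the set of points of one class in $\mathcal Q$. While $S\ne\emptyset$, we list an integer point $q\in\operatorname{conv}S$ and replace $S$ by $\{x\in S:g(q)\cdot(x-q)>0\}$. Once all classes are empty, the list has the required property. The set $S$ is stored by inequalities, and we optimize over it by integer programming.

To choose $q$, let $i$ be the affine dimension of $S$ and pick $v_0\in S$. For $a=1,\dots,i$, choose a linear function $\phi_a$ that vanishes on $v_1-v_0,\dots,v_{a-1}-v_0$ and is not constant on $S$. Testing a basis of the functions that vanish on these vectors either finds $\phi_a$ or shows that the dimension has been reached. Let $v_a\in S$ maximize $|\phi_a(v_a-v_0)|$, and scale $\phi_a$ so that $\phi_a(v_a-v_0)=1$. Set

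$$q=v_0+\frac1\kappa\sum_{a=1}^i(v_a-v_0).$$

This point is integral because all $v_a$ lie in the same residue class.

Use the values $\phi_a(x-v_0)$ as coordinates on the affine hull of $S$. Then $S\subseteq[-1,1]^i$. The simplex $\Sigma=\operatorname{conv}\{v_0,\dots,v_i\}$ has volume $1/i!$, since its edge vectors at $v_0$ form a unit triangular matrix. All barycentric coordinates of $q$ are at least $1/\kappa$. Hence $\Sigma$ contains the body $q+(\Sigma-\Sigma)/\kappa$, which is symmetric about $q$ and has volume at least $\kappa^{-i}/i!$.

If $x\mapsto g(q)\cdot x$ is constant on $S$, the new set is empty. Otherwise the cut removes half of the symmetric body. It thus removes at least a fraction $1/(2^{j+1}\kappa^jj!)$ of the $i$-dimensional volume of $\operatorname{conv}S$.

For $i\ge1$, an $i$-dimensional lattice polytope in $[0,D]^j$ has Euclidean volume between $1/i!$ and $(jD)^i$. The dimension of $S$ therefore drops after $f(j)\log(D+2)$ rounds. □

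The second procedure computes supporting slopes of a convex envelope at all grid points. Let $R\subseteq\{0,\dots,D\}^j$ be a product of integer intervals. Let $\emptyset\ne S\subseteq R$ and $h:S\to\mathbb Q$ be given as a table, and let $\Pi$ be a positive integer.

**Definition 7 (Certificate).** *A certificate for $y\in R$ consists of a vector $p\in[-\Pi,\Pi]^j$ and a probability distribution $\lambda$ on at most $j+1$ points of $S$ such that*

$$\mathbb E_{z\sim\lambda}\big[h(z)+p'\cdot(z-y)\big]\le h(z')+p\cdot(z'-y) \tag{2}$$

*for all $z'\in S$ and all $p'\in[-\Pi,\Pi]^j$.*

We need the following result [Grötschel et al., 1988, Sections 6.4 and 6.5]. Consider a linear program with a pointed feasible region, a finite optimum, and a known bound on the encoding length of each inequality. Suppose that an oracle returns a violated inequality whenever one exists. Then an optimal vertex and a basic optimal dual solution can be found in oracle-polynomial time.

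**Lemma 8.** *Certificates for all $y\in R$ can be computed in time $f(j)|R|$ times a polynomial in $\log D$, $\log\Pi$ and the largest encoding length of a value of $h$. Each certificate has encoding length polynomial in these quantities and $j$.*

*Proof.* For $y\in R$, consider the linear program

$$\max\big\{\xi:\ \xi\le h(z)+p\cdot(z-y)\text{ for all }z\in S,\ \ p\in[-\Pi,\Pi]^j\big\}.$$

Let $(\xi,p)$ be an optimal vertex. In a basic optimal dual solution, the multipliers of the inequalities indexed by $S$ form a distribution $\lambda$ on at most $j+1$ points. By duality the left side of (2) is at most $\xi$, and by feasibility the right side is at least $\xi$. Both solutions are basic, so their encoding lengths are bounded as claimed.

It remains to supply the oracle, which must minimize $h(z)+p'\cdot z$ over $S$ for a given $p'\in[-\Pi,\Pi]^j$. This is trivial if $|R|=1$. Otherwise halve a longest side of $R$, obtaining $R_1$ and $R_2$. For each $i$ with $S\cap R_i\ne\emptyset$, recursively compute and store certificates $(p_q,\lambda_q)$ for all $q\in R_i$ with respect to $S\cap R_i$.

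Given $p'$, apply Lemma 6 to $\operatorname{conv}R_i$ with $g(q)=p_q-p'$. Let $z'$ be a minimizer in $S\cap R_i$. Some listed point $q$ satisfies $(p_q-p')\cdot(z'-q)\le0$, and (2) gives

$$\mathbb E_{z\sim\lambda_q}\big[h(z)+p'\cdot(z-q)\big]\le h(z')+p'\cdot(z'-q).$$

So the support of $\lambda_q$ contains a minimizer. The oracle therefore only inspects the supports at the listed points of both halves.

The recursion has $O(1+j\log(D+2))$ levels, and each level solves at most $|R|$ linear programs. □

## 4 A Pseudo-polynomial Algorithm with Exponent $w$

The dynamic program stores partial solutions that are uniquely optimal for some behaviour of the rest of the network. We first describe its tables and then explain how to update them.

### 4.1 Patterns and Lists

Fix a node $t$ and write $X=X_t$ and $F=F_t$. A *pattern* $P=(\operatorname{par},I,k)$ consists of a rooted forest on $X$ with parent function $\operatorname{par}$, a set $I$ of non-root vertices, and a number $k\in\{0,\dots,K\}$. We write $v\preceq r$ if $r$ is $v$ or a descendant of $v$. The forest describes the ancestor relation among bag vertices in a complete solution. The set $I$ contains the bag vertices entered by arcs of $A_t$.

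**Definition 9 ($P$-solution).** *A $P$-solution is a pair $\sigma=(B,U)$ with $U\subseteq B\subseteq A_t$ and $|U|=k$ such that:*

1. *$B$ has no directed cycle;*
2. *each vertex of $F\cup I$ has exactly one entering arc in $B$, and no other vertex has one;*
3. *for each $v\in I$, the first vertex of $X$ reached by walking backwards from $v$ is $\operatorname{par}(v)$.*

For $z\in F\cup I$, let $\operatorname{anc}(z)$ be the first vertex of $X$ reached by walking backwards from $z$. Let $\ell_z(\sigma)$ be the cost of the path from $\operatorname{anc}(z)$ to $z$. For $v\in X$, put

$$Y_v(\sigma)=d\big(\{z\in F:v\preceq\operatorname{anc}(z)\}\big).$$

The rest of the network supplies additional demand and determines the costs of the missing connections. We call $u\in\mathbb Z^I$ *admissible* if there is $e\in\mathbb Z_{\ge0}^X$ with

$$\sum_{r\in X}e_r\le D-d(F)\qquad\text{and}\qquad u_v=\sum_{r\succeq v}e_r\quad\text{for all }v\in I.$$

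Equivalently, each $u_v$ is at least the sum of $u$ over the nearest proper descendants of $v$ in $I$, and the sum over the topmost vertices of $I$ is at most $D-d(F)$. The admissible vectors are thus the integer points of an explicit polytope in $[0,D]^I$.

To break ties, number the $2m$ ways of using an arc, upgraded or not, from $1$ to $2m$, and charge $2^{-i}$ for the $i$-th. The total charge $\chi(\sigma)$ lies in $[0,1)$ and determines $\sigma$. For admissible $u$ and *prices* $\pi\in\mathbb R^{X\setminus I}$, define

$$\operatorname{val}(\sigma;u,\pi)=\chi(\sigma)+\sum_{z\in F}d(z)\ell_z+\sum_{v\in I}(Y_v+u_v)\ell_v+\sum_{v\in X\setminus I}\pi_vY_v. \tag{3}$$

This formula has a direct interpretation. For each $v\in X\setminus I$, add an arc of cost $\pi_v$ into $v$. The arc starts at $\operatorname{par}(v)$, or at a new source if $v$ is a root. We call the resulting arborescence the *completion* of $\sigma$. With demands $d$ on $F$ and $e$ on $X$, its flow cost is

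$$\operatorname{val}(\sigma;u,\pi)-\chi(\sigma)+\sum_{v\in X\setminus I}\pi_v\sum_{r\succeq v}e_r. \tag{4}$$

The last term does not depend on $\sigma$.

Fix one root $r_0$ for each forest, and put $O=X\setminus(I\cup\{r_0\})$ and $y(\sigma)=(Y_v(\sigma))_{v\in O}$. The values $Y_r$ at the roots sum to $d(F)$. Subtracting $\pi_{r_0}$ from the prices of all roots therefore changes (3) only by a constant. Whenever convenient, we assume $\pi_{r_0}=0$ and regard the prices as a vector in $\mathbb R^O$.

A $P$-solution is *$(P,u)$-exposed* if, for some prices, it is the unique minimizer of (3) among all $P$-solutions. Put $\Pi=4(w+1)!\,n\,c_{\max}D^{w+1}$.

**Lemma 10.** *Let $u$ be admissible and suppose that a $P$-solution exists.*

1. *For any prices, the minimum of (3) is attained by a $(P,u)$-exposed solution.*
2. *Every $(P,u)$-exposed solution is the unique minimizer for some $p\in[-\Pi,\Pi]^O$.*

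*Proof.* Write $h(\sigma)=\operatorname{val}(\sigma;u,0)$. These numbers have distinct fractional parts, so the finitely many affine functions $p\mapsto h(\sigma)+p\cdot y(\sigma)$ are distinct. The minimizer is therefore unique for a dense set of prices. Part 1 follows by continuity.

For part 2, let $\sigma$ be exposed. Maximize $\eta$ subject to $\eta\le1$ and

$$p\cdot\big(y(\sigma)-y(\sigma')\big)+\eta\le h(\sigma')-h(\sigma)\qquad\text{for all }\sigma'\ne\sigma .$$

The optimum is positive. There are at most $w+1$ variables, and the coefficients are integers of absolute value at most $D$. By (4), every value of $h$ is at most $1+nc_{\max}D$ in absolute value. So the right sides are at most $4nc_{\max}D$ in absolute value.

Some optimal solution is obtained from a nonsingular square subsystem by setting all other variables to zero. Cramer's rule bounds its entries by $\Pi$. □

For every node $t$, pattern $P$ and admissible $u$, we compute a list $L_t(P,u)$. We call it *complete* if it consists of $P$-solutions and contains all $(P,u)$-exposed ones.

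After constructing a list, we *prune* it: among the solutions with the same vector $y$, we keep only the one of least $\operatorname{val}(\cdot\,;u,0)$. This never removes an exposed solution. Since $|I|+|O|=|X|-1$, the pruned lists of one pattern contain at most $(D+1)^w$ entries in total.

### 4.2 Updating the Lists

We proceed from the leaves to the root. In each of the following lemmas, the lists of the children are assumed to be complete and pruned.

**Initialize** At a leaf, $A_t$ has at most one arc. We put all $P$-solutions into each list $L_t(P,u)$.

**Introduce Node** Let $t$ have the child $t'$ and introduce $z$. No arc of $A_t$ is incident to $z$. If $z$ or one of its children in the forest lies in $I$, there is no $P$-solution and the lists are empty. Otherwise, obtain $P'$ by deleting $z$ and attaching its children to $\operatorname{par}(z)$. If $z$ was a root, its children become roots.

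**Lemma 11.** *The list $L_t(P,u)=L_{t'}(P',u)$ is complete.*

*Proof.* The vector $u$ is admissible for $P'$: move $e_z$ to $\operatorname{par}(z)$, or discard it if $z$ is a root. The two patterns have the same solutions and the same values $Y_v$ for $v\ne z$. Moreover, $Y_z$ is the sum of $Y_v$ over the children of $z$. Adding $\pi_z$ to the prices of these children thus turns (3) for $P$ into (3) for $P'$. Hence every $(P,u)$-exposed solution is $(P',u)$-exposed. □

**Forget Node** Let $t$ have the child $t'$ and forget $z$. For $a\in X$ and $S\subseteq\{v\in I:\operatorname{par}(v)=a\}$, obtain $P_{a,S}$ from $P$ as follows. Insert $z$ as a child of $a$, make it the parent of the vertices in $S$, and add it to $I$. Define $u^{a,S}$ by

$$u^{a,S}_z=d(z)+\sum_{v\in S}u_v,\qquad
u^{a,S}_v=\begin{cases}u_v+d(z)&\text{if }v\in I,\ v\preceq a,\\ u_v&\text{if }v\in I,\ v\not\preceq a.\end{cases}$$

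**Lemma 12.** *The list $L_t(P,u)=\bigcup_{a,S}L_{t'}(P_{a,S},u^{a,S})$ is complete.*

*Proof.* Every $P_{a,S}$-solution is a $P$-solution. Conversely, a $P$-solution is a $P_{a,S}$-solution for $a=\operatorname{anc}(z)$ and the set $S$ of those $v\in I$ whose path from $\operatorname{par}(v)$ contains $z$.

If $e$ shows that $u$ is admissible, then extending it by $e_z=d(z)$ shows that $u^{a,S}$ is admissible. With these demands and the same prices, a $P_{a,S}$-solution has the same completion under both patterns. By (4), its two values differ by a constant. A $(P,u)$-exposed solution is therefore $(P_{a,S},u^{a,S})$-exposed for its own $a$ and $S$. □

**Joint Node** Let $t$ have the children $t_1$ and $t_2$. A *split* of $P$ is a pair of patterns $P_i=(\operatorname{par},I_i,k_i)$ with $I=I_1\mathbin{\dot\cup}I_2$ and $k=k_1+k_2$.

The $P$-solutions are exactly the unions $\sigma_1\cup\sigma_2$ of a $P_1$-solution at $t_1$ and a $P_2$-solution at $t_2$, taken over all splits. Indeed, a path with no inner vertex in $X$ lies entirely in $A_{t_1}$ or entirely in $A_{t_2}$. So restricting a $P$-solution gives such a pair. Conversely, a cycle in a union would have to meet $X$, and it would then induce a cycle of the parent function.

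In a union, the quantities $\chi$ and $Y_v$ add up, and each $\ell_z$ is inherited from one of the two parts.

Fix a split for which both patterns have solutions. By Lemma 10, all their lists are nonempty. Put $X^\circ=X\setminus\{r_0\}$ and $O_i=X^\circ\setminus I_i$. A *label* for child $i$ is a vector $x^i=(u^i,y^i)\in\mathbb Z^{X^\circ}$, where $u^i$ is admissible for $P_i$ and $y^i\in\{0,\dots,D\}^{O_i}$.

For each admissible $u^i$, apply Lemma 8 on the grid $\{0,\dots,D\}^{O_i}$. The points are the vectors $y(\sigma)$ with $\sigma\in L_{t_i}(P_i,u^i)$, and their values are $h(\sigma)=\operatorname{val}(\sigma;u^i,0)$. Every label $x^i$ thereby receives a vector $p$ and a distribution $\lambda_i(x^i)$ on $P_i$-solutions. Define

$$\gamma_i(x^i)=\Big(\big(\mathbb E_{\sigma\sim\lambda_i(x^i)}\,\ell_v(\sigma)\big)_{v\in I_i},\ p\Big)\in\mathbb Q^{X^\circ}.$$

Algorithm 1 groups the pairs of labels by their sum and inspects only logarithmically many pairs in each group.

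> **Algorithm 1:** Joint node, one split $(P_1,P_2)$ of $P$
>
> 1. Compute $\lambda_i$ and $\gamma_i$ for all labels of both children.
> 2. For each $\theta\in\{0,\dots,2D\}^{X^\circ}$:
>    - Apply Lemma 6 to the pairs of labels with $x^1+x^2=\theta$, using $g(x^1,x^2)=(\gamma_1(x^1),\gamma_2(x^2))$.
>    - For each listed pair, each $\sigma_1$ in the support of $\lambda_1(x^1)$ and each $\sigma_2$ in the support of $\lambda_2(x^2)$:
>      - Set $u_v=\theta_v-2Y_v(\sigma_2)$ for $v\in I_1$, and $u_v=\theta_v-2Y_v(\sigma_1)$ for $v\in I_2$.
>      - If $u$ is admissible, add $\sigma_1\cup\sigma_2$ to $L_t(P,u)$.

Lemma 6 applies because the pairs with sum $\theta$ are the integer points of an explicit polytope in dimension at most $2w$.

**Lemma 13.** *After Algorithm 1 has been run for all splits in which both patterns have solutions, every list $L_t(P,u)$ is complete.*

*Proof.* Only $P$-solutions are inserted. Let $\sigma^*=\sigma_1^*\cup\sigma_2^*$ be $(P,u)$-exposed, and consider its split. By Lemma 10, it is the unique minimizer for some $p^*\in[-\Pi,\Pi]^O$. Define $\omega\in[-\Pi,\Pi]^{X^\circ}$ by

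$$\omega_v=\ell_v(\sigma^*)\quad(v\in I),\qquad\omega_v=p^*_v\quad(v\in O).$$

For $v\in I_i$, put $u^{i*}_v=u_v+Y_v(\sigma^*_{3-i})$. The vector $u^{i*}$ is admissible for $P_i$. To see this, take a vector $e$ for $u$ and add to each $e_r$ the demand of those $z\in F_{t_{3-i}}$ with $\operatorname{anc}(z)=r$.

By (3), the expressions

$$\operatorname{val}(\sigma_i\cup\sigma^*_{3-i};u,p^*)\qquad\text{and}\qquad\operatorname{val}(\sigma_i;u^{i*},\omega_{O_i})$$

differ by a term that does not depend on the $P_i$-solution $\sigma_i$. Hence $\sigma_i^*$ is the unique minimizer of the second one. For any label $x^i=(u^i,y^i)$, it follows that

$$\rho_i(x^i)=\mathbb E_{\sigma\sim\lambda_i(x^i)}\operatorname{val}(\sigma;u^{i*},\omega_{O_i})-\operatorname{val}(\sigma_i^*;u^{i*},\omega_{O_i})$$

is nonnegative. It is zero only if $\lambda_i(x^i)$ is concentrated on $\sigma_i^*$.

We now bound $\rho_i$ from above. With $h=\operatorname{val}(\cdot\,;u^i,0)$, formula (3) gives

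$$\operatorname{val}(\sigma;u^{i*},\omega_{O_i})=h(\sigma)+\omega_{O_i}\cdot y(\sigma)+\sum_{v\in I_i}(u_v^{i*}-u_v^i)\,\ell_v(\sigma). \tag{5}$$

Let $p$ be the vector in the certificate of $x^i$. By completeness and Lemma 10, the minimum of $h(\sigma)+p\cdot y(\sigma)$ over all $P_i$-solutions is attained in $L_{t_i}(P_i,u^i)$. Therefore (2) remains valid with $\sigma_i^*$ on the right side, whether or not $\sigma_i^*$ belongs to that list. Taking $p'=\omega_{O_i}$ yields

$$\mathbb E\big[h(\sigma)+\omega_{O_i}\cdot y(\sigma)\big]-h(\sigma_i^*)-\omega_{O_i}\cdot y(\sigma_i^*)\le(p-\omega_{O_i})\cdot\big(y(\sigma_i^*)-y^i\big). \tag{6}$$

Let $x^{i*}$ be the label $(u^{i*},y(\sigma_i^*))$. Since $\ell_v(\sigma_i^*)=\omega_v$ for $v\in I_i$, equations (5) and (6) imply

$$\rho_i(x^i)\le\big(\gamma_i(x^i)-\omega\big)\cdot\big(x^{i*}-x^i\big). \tag{7}$$

Consider the iteration with $\theta=x^{1*}+x^{2*}$. If $x^1+x^2=\theta$, the unknown vector $\omega$ cancels when we add (7) for $i=1,2$. We obtain

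$$\rho_1(x^1)+\rho_2(x^2)\le g(x^1,x^2)\cdot\big((x^{1*},x^{2*})-(x^1,x^2)\big).$$

By Lemma 6, the right side is nonpositive for some listed pair. For that pair, both $\rho_i$ vanish, so the two distributions are concentrated on $\sigma_1^*$ and $\sigma_2^*$.

Finally, $\theta_v=u_v+2Y_v(\sigma^*_{3-i})$ for $v\in I_i$. The algorithm thus recovers $u$ and adds $\sigma^*$ to $L_t(P,u)$. □

We can now read off an optimal solution and bound the running time.

**Theorem 14.** *A cheapest solution in the lists of the root is an optimal solution of the BMCF(K) problem.*

*Proof.* By the initialization and Lemmas 11–13, all lists are complete. At the root we have $X=\{s\}$, $F=V\setminus\{s\}$ and $I=O=\emptyset$. The solutions of the pattern with number $k$ are the spanning arborescences with exactly $k$ upgraded arcs. Their value (3) is the flow cost plus $\chi$.

If such solutions exist, the minimizer is unique, hence exposed, and so it is in the list. It also minimizes the flow cost, because flow costs are integers and $0\le\chi<1$. Taking the best over $k\le K$ gives an optimal solution. □

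**Theorem 15.** *The uncapacitated single-source BMCF(K) problem of Definition 1 can be solved on graphs of treewidth $w$ in deterministic time $f(w)D^wN^{O(1)}$. The degree of the polynomial does not depend on $w$.*

*Proof.* There are $N^{O(1)}$ nodes and at most $f(w)(K+1)$ patterns per node. All stored solutions and numbers, including $\Pi$ and the certificates, have polynomial encoding length. Leaves, introduce nodes and forget nodes handle at most $f(w)(D+1)^w$ entries per pattern.

At a joint node there are at most $f(w)(K+1)^2$ splits. For one split and one child, there are at most $(D+1)^{|I_i|}$ admissible vectors. For each of them, Lemma 8 is applied on a grid with $(D+1)^{|O_i|}$ points. Since $|I_i|+|O_i|\le w$, step 1 takes time $f(w)D^wN^{O(1)}$.

Step 2 calls Lemma 6 at most $(2D+1)^w$ times, and each oracle query is a table lookup. Each call produces at most $f(w)\log(D+2)$ insertions. Pruning is done by sorting. Together with Theorem 14, this proves the claim. □

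## 5 Conclusion

For uncapacitated single-source BMCF(K) at any fixed treewidth $w\ge3$, the best exponent of the total demand is at most $w$ and, under tw-SETH, at least $w-1$. Under CNF-SETH, replacing treewidth by pathwidth can save at most four in the exponent of Theorem 15.

The remaining unit gap is open. By Corollary 5, exponent $2$ at treewidth three would solve Max-2-SAT in time $2^{2\nu/3}$ times a polynomial. The algorithm of Williams [2005] approaches this bound only if the matrix multiplication exponent is two. Likewise, exponent $3$ at treewidth four would give $2^{0.75\nu}$ for Max-3-SAT, far below the bound $O(2^{0.99\nu})$ of Chan et al. [2026].

It is also open whether exponent $w$ is attainable with capacities or several sources. Our treatment of joint nodes needs any two partial solutions with compatible patterns to combine into a feasible one, and this fails in both settings.
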